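# Extending the Method of Valentine to Regular Infinite Programs in Sobolev Space

Claude

*Autonomous unpublished manuscript*

## Abstract

In finite programming, an inequality constraint can be replaced by an equation with one squared slack variable, and the second-order conditions then supply the sign of the multiplier. We ask how many squares are needed when the constraints are indexed by a $d$-dimensional cube and the constraint and slack functions lie in $H^s$, $s>d/2$. At points satisfying an analog of the linear independence condition, $r$ squares always suffice if and only if
$$r>\binom{k+c-1}{k}\quad\text{for all integers } k\ge1,\ 1\le c\le d \text{ with } k+c/2<s .$$
Thus one square suffices exactly when $s\le3/2$, two suffice on an interval, and the number required grows at least exponentially with $d$. A three-point smoothing spline problem shows that one square can create a false local minimizer.

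**Key words:** Lagrange multiplier theory, squared slack variables, infinite programming, sums of squares, Sobolev space.

## 1 Introduction

In 1937, Valentine [15] converted inequality constraints to equations by introducing squared slack variables. Tapia and Trosset [14] recall that this device gives a short route to the Karush-Kuhn-Tucker conditions at a regular point of a finite program. The theory of equality constraints produces the multipliers, and the second-order conditions force them to be nonnegative. Those authors extend a different route, the Farkas lemma, to infinitely many constraints. Their multiplier is a measure on the index set, and their example is the constraint $x(\alpha)\ge0$ in a Sobolev space. We ask what becomes of Valentine's device in that setting. Do the second-order conditions still determine the sign of the multiplier? If not, does a sum of several squares repair them?

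A simple case shows what is at stake. In a finite program, a slack that vanishes can be perturbed without changing any constraint to first order, and this perturbation reveals the sign. Now take the slack function $y(\alpha)=\alpha$ in $H^2[-1,1]$. A perturbation $\eta$ changes $y^2$ to first order by $2\alpha\eta$, whose derivative at the origin is $2\eta(0)$. An objective function on $H^2$ can penalize that derivative and so conceal a negative multiplier. With two slacks, say $y=(\alpha,\alpha^2)$, the perturbation $\eta=(\alpha,-1)$ is again free.

In general, $H^s$ controls derivatives of order $k$ along a plane of codimension $c$ when $k+c/2<s$. The monomials of degree $k$ in the $c$ normal variables are then slacks with no free perturbation. Counting them leads to
$$N(d,s):=\max\left\{\binom{k+c-1}{k}: k\ge1,\ 1\le c\le d,\ k+\frac c2<s\right\},$$
where $k,c$ are integers and $\max\emptyset=0$. Our main theorem says that no slack functions do worse than these monomials. For $s>d/2$, the least number of squares that determines the sign at every regular second-order point is $N(d,s)+1$. The slacks may be arbitrary $H^s$ functions with arbitrary zero sets, and the multiplier is not assumed in advance to be a measure.

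The closest earlier results on second-order points concern finitely many variables. Ding and Wright [6] give a recent account of squared slacks, and Lourenço, Fukuda and Fukushima [13] treat semidefinite constraints. Levin, Kileel and Boumal [12] characterize the parametrizations that carry second-order points to stationary points. Legat, Yuan and Parrilo [11] proved that two squares exclude false second-order points in fitting a nonnegative univariate polynomial. Blekherman, Sinn, Velasco and Zhang [4] characterized such points on real varieties by syzygies, and decided when they occur on smooth varieties of minimal degree with one more square than the dimension. We know of no earlier determination of the number of squares in Sobolev space.

Several tools are borrowed. The passage from Taylor polynomials to functions is modeled on Whitney's theorem on ideals [17] and on spectral synthesis in Sobolev spaces, due to Hedberg [7] and Netrusov (see [1], and also Khanin [10]). The dyadic potentials are those of Hedberg and Wolff [8]. The count in Section 3 combines an argument of Watanabe [16] with an adaptation to nonsmooth functions of the normal flatness of Hironaka [9] and Bennett [3].

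In Section 2 we characterize the slack functions that determine the sign. In Section 3 we deduce the main theorem. Section 4 examines its hypotheses and consequences, and Section 5 presents an example.

## 2 A Sign Criterion

Let $I\subset\mathbb R^d$ be a closed cube with sides parallel to the axes, and let $s>d/2$. Let $H=H^s(I)$ be the space of restrictions of $H^s(\mathbb R^d)$, with the quotient norm $\|\cdot\|$. The norm of $H^s(\mathbb R^d)$ is written $\|\cdot\|_s$. We use the standard facts that $H$ embeds continuously in $C(I)$, that smooth functions are dense in $H$, that multiplication is continuous, and that $1/w\in H$ whenever $w\in H$ is strictly positive.

Let $X,E$ be real Hilbert spaces, and let $f:X\to\mathbb R$, $g:X\to H$ and $h:X\to E$ be of class $C^2$. Writing $g_\alpha(x)=g(x)(\alpha)$, we consider
$$\text{(NLP)}\qquad\text{minimize } f(x)\quad\text{subject to}\quad g_\alpha(x)\ge0\ \ \forall\alpha\in I,\quad h(x)=0 .$$
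Its formulation with $r\ge1$ slack functions $y=(y_1,\dots,y_r)\in H^r$ is
$$(\mathrm V_r)\qquad\text{minimize } f(x)\quad\text{subject to}\quad g(x)=|y|^2,\quad h(x)=0 .$$
Euclidean norms and dot products of functions are taken pointwise. The binding constraints are indexed by $Z:=\{\alpha\in I:y(\alpha)=0\}$. For $u\in H^*$ and $\lambda\in E$, put
$$\ell(x,u,\lambda):=f(x)-u(g(x))+\langle\lambda,h(x)\rangle .$$

**Definition 2.1** *A feasible point $(x,y)$ of $(\mathrm V_r)$ is a second-order point, with multipliers $(u,\lambda)$, if*

(a) $\ell_x(x,u,\lambda)=0$;

(b) $u(y\cdot\eta)=0$ *for all* $\eta\in H^r$;

(c) $\ell_{xx}(x,u,\lambda)(z,z)+2u(|\eta|^2)\ge0$ *whenever* $g'(x)z=2y\cdot\eta$ *and* $h'(x)z=0$.

*A feasible point is regular if $(z,\zeta)\mapsto(g'(x)z-\zeta g(x),\,h'(x)z)$ maps $X\times H$ onto $H\times E$.*

We say that $u$ has the *correct sign* if it is integration against a finite nonnegative measure concentrated on $Z$. In that case $x$ satisfies the generalized first-order conditions of [14]. Given (b), it is enough that $u(w)\ge0$ for all $w\ge0$. For then $|u(w)|\le u(1)\max|w|$, so $u$ is a measure, and $u(|y|^2)=0$.

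**Definition 2.2** *The slack $y\in H^r$ is decisive if every $u\in H^*$ that satisfies, for some $M>0$,*
$$u(y\cdot\eta)=0,\qquad u(|\eta|^2)\ge-M\|y\cdot\eta\|^2\qquad\forall\eta\in H^r\tag{1}$$
*has the correct sign.*

The following reduction has finite-dimensional counterparts in [4, 12].

**Lemma 2.1** *The multiplier $u$ at a regular second-order point satisfies (1). If $y$ is not decisive, then there is $x_0\in H$ such that $(|y|^2,y)$ is a regular second-order point for*
$$\text{minimize }\|x-x_0\|^2\quad\text{subject to}\quad x(\alpha)\ge0\ \ \forall\alpha\in I,\tag{2}$$
*although $|y|^2$ does not solve (2).*

**Proof:** Given $\eta$, the open mapping theorem provides $(z,\zeta)$ with
$$g'(x)z-\zeta g(x)=2y\cdot\eta,\qquad h'(x)z=0,\qquad\|z\|\le C\|y\cdot\eta\| .$$
Condition (c) applies to $z$ and $\tilde\eta=\eta+\zeta y/2$. By (b), $u(|\tilde\eta|^2)=u(|\eta|^2)$, and (1) follows.

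Now let $u$ satisfy (1) without having the correct sign. Take $X=H$, $g(x)=x$, no equality constraints, and
$$f(x)=u(x)+\tfrac M4\big\|x-|y|^2\big\|^2 .$$
Up to a positive factor and an additive constant, this is an objective of the form (2). Regularity and (a)–(c) hold at $(|y|^2,y)$. Since $u(w)<0$ for some $w\ge0$, there is a feasible direction of descent. $\square$

We now introduce the objects that characterize decisive slacks. Let $P_k=\mathbb R[t_1,\dots,t_d]/\mathfrak m^{k+1}$, where $\mathfrak m=(t_1,\dots,t_d)$. We identify $P_k$ with the polynomials of degree at most $k$. A function $w$ has *$k$-jet* $T\in P_k$ at $a\in I$ if $w(a+t)=T(t)+o(|t|^k)$ as $t\to0$ with $a+t\in I$. A jet is unique if it exists.

**Definition 2.3** *An element $T\in P_k^r$ is independent if $p\in P_k^r$ and $p\cdot T=0$ in $P_k$ entail $p(0)=0$. The set of $a\in Z$ at which $y$ has an independent $k$-jet is denoted $A_k(y)$.*

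Notice that $A_0(y)$ is empty. Let $\mathcal D_j$, $j\ge0$, be the half-open dyadic cubes of side $2^{-j}$, called generation $j$. Let $Q_j(a)$ be the one containing $a$. For a probability measure $\mu$ on $I$, put
$$\omega_j(a)^2:=2^{j(d-2s)}\mu(Q_j(a)),\qquad W_k(a):=\sum_{j\ge0}4^{jk}\omega_j(a)^2 .$$
Since $s>d/2$, the function $W_0$ is bounded.

**Definition 2.4** *A set $A\subset I$ is $k$-polar if, for every probability measure $\mu$ on $I$, every Borel subset of $A$ on which $W_k<\infty$ is $\mu$-null.*

**Remark:** For $k<s$ this is the dyadic description of zero inner $H^{s-k}$ capacity [1, 8]. We will use only the definition.

**Lemma 2.2** *Let $0\le c\le d$. Suppose that $W_k<\infty$ on a Borel set $F$ with $\mu(F)>0$, and that $F$ meets $O(2^{j(d-c)})$ cubes of $\mathcal D_j$. Then $k+c/2<s$. In particular, $W_k=\infty$ almost everywhere if $k\ge s$.*

**Proof:** Shrinking $F$, we may assume that $W_k$ is bounded on it. By the Cauchy-Schwarz inequality,
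$$\infty>\int_FW_k\,d\mu\ge\sum_j2^{j(2k+d-2s)}\sum_{Q\in\mathcal D_j}\mu(Q\cap F)^2\ge\frac{\mu(F)^2}{C}\sum_j2^{j(2k+c-2s)} .$$
The last assertion is the case $c=0$. $\square$

Fix an integer $m>s$. For $Q\in\mathcal D_j$, let $Q^*$ be the closed concentric cube with three times the side, and set
$$\gamma_Q:=2^{j(2s-d)},\qquad|w|_Q:=\max_{|\beta|\le m}2^{-j|\beta|}\sup_{Q^*}|\partial^\beta w| .$$
Leibniz's rule gives $|w\tilde w|_Q\le2^m|w|_Q|\tilde w|_Q$. Let $w=\sum_{j\ge0}\Delta_jw$ be the usual Littlewood-Paley decomposition [2], so that $\|w\|_s^2$ is comparable to $\sum_j4^{js}\|\Delta_jw\|_{L^2}^2$. Put $S_j=\sum_{l\le j}\Delta_l$ and
$$\varepsilon_Q(w):=|\Delta_jw|_Q+\sup_{Q^*}|w-S_jw|\qquad(Q\in\mathcal D_j).$$
A sum over $Q$ runs through all generations. The next two estimates are of a standard kind.

**Lemma 2.3** *For $w\in H^s(\mathbb R^d)$ and smooth functions $w_j$,*
$$\sum_Q\gamma_Q\,\varepsilon_Q(w)^2\le C\|w\|_s^2,\tag{3}$$
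$$\Big\|\sum_jw_j\Big\|_s^2\le C\sum_j\sum_{Q\in\mathcal D_j}\gamma_Q|w_j|_Q^2.\tag{4}$$

**Proof:** Let $a_j^2=\sum_{Q\in\mathcal D_j}\gamma_Q|\Delta_jw|_Q^2$. The rescaled Sobolev inequality on each $Q^*$, followed by Bernstein's inequality, gives $a_j\le C2^{js}\|\Delta_jw\|_{L^2}$. For $l>j$,
$$\Big(\sum_{Q\in\mathcal D_j}\gamma_Q\sup_{Q^*}|\Delta_lw|^2\Big)^{1/2}\le C2^{(j-l)(s-d/2)}a_l .$$
Young's inequality for sequences now yields (3).

Next let $b_j^2=\sum_{Q\in\mathcal D_j}\gamma_Q|w_j|_Q^2$. Then $\|\partial^\beta w_j\|_{L^2}\le2^{j(|\beta|-s)}b_j$ for $|\beta|\le m$. Hence
$$2^{ls}\|\Delta_lw_j\|_{L^2}\le C\min\{2^{(l-j)s},2^{(j-l)(m-s)}\}\,b_j,$$
and Young's inequality yields (4). $\square$

Given $\mu$, define
$$B_w(a)^2:=\sum_j\frac{\varepsilon_{Q_j(a)}(w)^2}{\omega_j(a)^2},$$
with the value $\infty$ on the null set where some $\omega_j$ vanishes. By (3),
$$\int B_w^2\,d\mu\le C\|w\|_s^2.\tag{5}$$
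When $k$ is fixed, we also write
$$\kappa_l(a):=4^{lk}\omega_l(a)^2,\qquad U_j(a):=\sum_l\kappa_l(a)\min\{1,4^{l-j}\} .$$
If $W_k(a)<\infty$, then $U_j(a)$ decreases to $0$ and $4^jU_j(a)$ increases to $W_{k+1}(a)$.

**Lemma 2.4** *Let $0\le k<s$, and suppose that $W_k(a)$ and $B_w(a)$ are finite. Then $w$ has a $k$-jet $T$ at $a$, given by $\partial^\beta T(0)=\sum_l\partial^\beta\Delta_lw(a)$. Its coefficients are bounded by $CB_w(a)W_k(a)^{1/2}$, and for $Q=Q_j(a)$,*
$$|S_jw-T(\cdot-a)|_Q+\sup_{Q^*}|w-T(\cdot-a)|\le CB_w(a)\,2^{-jk}U_j(a)^{1/2}.\tag{6}$$

**Proof:** Write $\varepsilon_l=\varepsilon_{Q_l(a)}(w)$. For $|\beta|\le k$ we have $|\partial^\beta\Delta_lw(a)|\le2^{lk}\varepsilon_l$, and $\sum_l2^{lk}\varepsilon_l\le B_wW_k^{1/2}$. This bounds the coefficients.

Let $R_l$ be the Taylor polynomial of degree $k$ of $\Delta_lw$ at $a$. If $l\le j$, then $Q^*\subset Q_l(a)^*$, and Taylor's theorem gives $|\Delta_lw-R_l|_Q\le C2^{(l-j)(k+1)}\varepsilon_l$. If $l>j$, then $|R_l|_Q\le C2^{(l-j)k}\varepsilon_l$. Moreover $\sup_{Q^*}|w-S_jw|\le\varepsilon_j$. The left side of (6) is therefore at most
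$$C2^{-jk}\sum_l2^{lk}\varepsilon_l\min\{1,2^{l-j}\},$$
and (6) follows from the Cauchy-Schwarz inequality. Since $Q^*$ contains the ball of radius $2^{-j}$ about $a$, the polynomial $T$ is the jet. $\square$

Now fix an extension of $y$ in $H^s(\mathbb R^d)^r$. We assign to each cube the cost of perturbing the slack there. Choose a finite set $V$ of unit vectors in $\mathbb R^r$ such that every unit vector is within $1/10$ of one of them. For $Q\in\mathcal D_j$, let
$$K_Q:=\gamma_Q\min|S_jy\cdot p|_Q^2 .$$
The minimum is over the compact set of polynomial maps $p:\mathbb R^d\to\mathbb R^r$ of degree at most $m$ with $|p-v|_Q\le1/4$ for some $v\in V$. Let $p_Q,v_Q$ attain it. Let $\theta_Q$ be translates and dilates of one smooth function, with $0\le\theta_Q\le1$, $\theta_Q=1$ on $Q$, and support in the interior of $Q^*$.

In the next three lemmas we assume

**(P)** $\quad A_k(y)$ is $k$-polar for every $k\ge1$.

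**Lemma 2.5** *Under (P), every probability measure $\mu$ on $Z$ satisfies*
$$\sum_Q\mu(Q)\min\{1,\mu(Q)/K_Q\}=\infty,$$
*where the minimum is read as $1$ if $K_Q=0$.*

**Proof:** It suffices to show that $\sum_j\min\{1,\mu(Q_j(a))/K_{Q_j(a)}\}=\infty$ for almost every $a$.

By (5) and Lemma 2.2, almost every $a$ satisfies $B_y(a)<\infty$ and $W_k(a)<\infty=W_{k+1}(a)$ for some $0\le k<s$. For fixed $k$, the jet $T$ of $y$ given by Lemma 2.4 is a Borel function of $a$, and independence is a rank condition on $T$. By (P), the points at which $T$ is independent form a null set.

At any remaining point there is $p\in P_k^r$ with $|p(0)|=1$ and $p\cdot T=0$ in $P_k$. For large $j$, the map $p(\cdot-a)$ is admissible in the definition of $K_Q$, $Q=Q_j(a)$. Using (6) and $U_j\ge\kappa_04^{-j}$, we obtain
$$|S_jy\cdot p(\cdot-a)|_Q\le C_a\big(2^{-jk}U_j^{1/2}+2^{-j(k+1)}\big)\le C_a'\,2^{-jk}U_j^{1/2}.$$
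Thus $\mu(Q)/K_Q\ge(C_a')^{-2}\kappa_j/U_j$.

It remains to show that $\sum_j\kappa_j/U_j=\infty$. Otherwise $\sum_{l>n}\kappa_l/U_l\le1/2$ for some $n$. The monotonicity of $U_j$ and $4^jU_j$ gives $U_l\min\{1,4^{l-j}\}\le U_j$ for all $l,j$. Consequently
$$U_j\le4^{-j}\sum_{l\le n}4^l\kappa_l+\tfrac12U_j .$$
Then $4^jU_j$ is bounded, contrary to $W_{k+1}(a)=\infty$. $\square$

**Lemma 2.6** *Assume (P), and let $0<\delta<1$ and $j_0\ge0$. There are weights $\sigma_Q\in[0,\delta]$, nonzero for only finitely many cubes, all of generation at least $j_0$, such that*
$$\sum_Q\sigma_Q^2K_Q\le2\delta\qquad\text{and}\qquad\sum_Q\sigma_Q\theta_Q>1\ \text{ on }Z .$$

**Proof:** We may assume that $Z$ is nonempty. The weights satisfying every requirement but the last form a convex set. Suppose that its image in $C(Z)$ misses the open convex set of functions greater than $1$. Separation then gives a probability measure $\mu$ on $Z$ such that $\sum_Q\sigma_Q\int\theta_Q\,d\mu\le1$ for all these weights.

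Each generation contributes at most $1$ to the series in Lemma 2.5. We can therefore take $\sigma_Q=\delta\min\{1,\mu(Q)/K_Q\}$ on finitely many cubes of generation at least $j_0$, and $\sigma_Q=0$ elsewhere, so that $1<\sum\sigma_Q\mu(Q)\le2$. But then $\sum\sigma_Q^2K_Q\le\delta\sum\sigma_Q\mu(Q)\le2\delta$, a contradiction. $\square$

Because the multiplier may be a distribution, we need perturbations whose squares sum exactly to $1$ near $Z$. We build them one cube at a time.

**Lemma 2.7** *Assume (P). For every $\epsilon>0$ there are smooth maps $\eta_v:\mathbb R^d\to\mathbb R^r$, $v\in V$, such that $\sum_v|\eta_v|^2=1$ near $Z$ and $\|y\cdot\eta_v\|_s\le\epsilon$ for each $v$.*

**Proof:** Choose $\rho>0$ with $|V|\rho^2<1$ and $\rho\|y\|_s\le\epsilon/2$. Let $\Psi$ be smooth and nondecreasing, with $\Psi(0)=|V|\rho^2$ and $\Psi=1$ on $[1,\infty)$. Take weights from Lemma 2.6, with $\delta$ and $j_0$ to be chosen below. List the cubes with $\sigma_Q>0$ in order of nondecreasing generation.

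Start with $\Phi=0$ and $\eta_v=\rho v$. At the step belonging to $Q$, write
$$v=v_Q,\quad p=p_Q,\quad\varphi=\sigma_Q\theta_Q,\quad D=\Psi(\Phi+\varphi)-\Psi(\Phi).$$
Replace $\Phi$ by $\Phi+\varphi$ and $\eta_v$ by $\eta_v+\tau_Qp$, where $\tau_Q=0$ off $Q^*$ and
$$\tau_Q=\frac{D}{\eta_v\cdot p+\sqrt{(\eta_v\cdot p)^2+|p|^2D}}\quad\text{on }Q^* .$$

Any two vectors within $1/4$ of $v$ have positive dot product. By induction, each value of $\eta_v-\rho v$ is a nonnegative combination of such vectors. Hence $\eta_v\cdot p\ge3\rho/4$ on $Q^*$, and $\tau_Q$ is smooth and nonnegative. Since $2\tau_Q\,\eta_v\cdot p+\tau_Q^2|p|^2=D$, every step preserves the identity $\sum_v|\eta_v|^2=\Psi(\Phi)$. In particular $|\eta_v|\le1$ throughout, and the final sum equals $1$ near $Z$.

We next bound derivatives. Since $D=\varphi\int_0^1\Psi'(\Phi+t\varphi)\,dt$, we can write $\tau_Q=\varphi\,\Gamma(\Phi,\varphi,\eta_v,p)$. The function $\Gamma$ is smooth, with bounded derivatives, on the set
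$$\Phi\ge0,\quad0\le\varphi\le1,\quad|\eta_v|\le1,\quad|p|\le5/4,\quad\eta_v\cdot p\ge3\rho/4 .$$
Suppose that, before a step of generation $j$,
$$|\partial^\beta\Phi|,\ |\partial^\beta\eta_v|\le2^{j|\beta|}\qquad(1\le|\beta|\le m,\ v\in V).\tag{7}$$
The chain rule then gives
$$|\varphi|_Q,\ |\tau_Q|_Q,\ |\tau_Qp_Q|_Q\le\Lambda\sigma_Q,\tag{8}$$
where $\Lambda$ depends on $\rho$ and $\Psi$ but not on $\delta$ or $j_0$. A point lies in at most $4^d$ cubes $Q^*$ of each generation. So if (8) holds at all steps taken so far, the derivatives in (7) are at most $2\cdot4^d\Lambda\delta\,2^{j|\beta|}$. When $2\cdot4^d\Lambda\delta\le1$, both (7) and (8) follow by induction.

Fix $v$. Let $\zeta_j$ be the sum of the $\tau_Qp_Q$ with $v_Q=v$ and generation at most $j$. Then $\zeta_j=0$ for $j<j_0$, and $|\zeta_{j-1}|_Q\le2$ for $Q\in\mathcal D_j$. Summation by parts gives
$$y\cdot(\eta_v-\rho v)=\sum_jS_jy\cdot(\zeta_j-\zeta_{j-1})+\sum_{j>j_0}\Delta_jy\cdot\zeta_{j-1}.$$
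Apply (4) to each sum, using (8) and the bounded overlap of the $Q^*$ in the first. The result is
$$\|y\cdot(\eta_v-\rho v)\|_s^2\le C\Lambda^2\sum_Q\sigma_Q^2K_Q+C\sum_{j>j_0}\sum_{Q\in\mathcal D_j}\gamma_Q\varepsilon_Q(y)^2 .$$
The first term is at most $2C\Lambda^2\delta$. The second is a multiple of a tail of the series (3). Their sum is below $\epsilon^2/4$ for small $\delta$ and large $j_0$. $\square$

**Proposition 2.1** *A slack $y\in H^r$ is decisive if and only if (P) holds.*

**Proof:** Assume (P), and let $u$ satisfy (1). If $w\in H$ vanishes near $Z$, choose a smooth $\psi\ge0$, positive on $Z$, with $\psi w=0$. Then $w=y\cdot\big(wy/(|y|^2+\psi)\big)$, so $u(w)=0$. For smooth $\chi$, Lemma 2.7 therefore gives
$$u(\chi^2)=\sum_vu(|\chi\eta_v|^2)\ge-CM\|\chi\|^2\epsilon^2 .$$
Hence $u(\chi^2)\ge0$. Every nonnegative element of $H$ is a limit of smooth functions that are strictly positive on $I$, and these have smooth square roots. Thus $u$ has the correct sign.

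Conversely, suppose that $W_k<\infty$ on a Borel set $F\subset A_k(y)$ with $\mu(F)>0$. By Lemma 2.2, $k<s$. Let $T_a$ be the $k$-jet of $y$ at $a$, and fix a norm on $P_k$. Independence implies that, for some integer $n$ depending on $a$,
$$|p(0)|\le n\,|p\cdot T_a|\qquad\forall p\in P_k^r .$$
After shrinking $F$, one value of $n$ serves throughout $F$, and $W_k$ is bounded there.

Let $\eta$ be smooth, and let $w$ be an extension of $(y\cdot\eta)|_I$ of least norm. The jet of $w$ at $a$ is the dot product of the jet of $\eta$ with $T_a$. Lemma 2.4 gives $|\eta(a)|\le CB_w(a)$ on $F$, and (5) gives
$$\int_F|\eta|^2\,d\mu\le C\|y\cdot\eta\|^2 .$$
By density this holds for all $\eta\in H^r$. The functional $u(w)=-\int_Fw\,d\mu$ satisfies (1), so $y$ is not decisive. $\square$

## 3 Main Theorem

We must now bound the number of components of a slack that violates (P). For an ideal $J\subset P_k$, let $G(J)$ be the span of the initial forms of its elements, that is, of their lowest-degree homogeneous parts. This is a graded ideal. If a basis of $J$ is adapted to the subspaces $J\cap\mathfrak m^i$, then its initial forms are a basis of $G(J)$. Define the linear space
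$$L(J):=\{v\in\mathbb R^d:\partial_vG(J)\subset G(J)\}.$$

**Lemma 3.1** *Let $T\in P_k^r$ be independent, with $T(0)=0$. Let $J$ be the ideal generated by its components, and let $c=d-\dim L(J)$. Then $c\ge1$ and $r\le\binom{k+c-1}{k}$.*

**Proof:** Independence says that the $T_i$ form a basis of $J/\mathfrak mJ$. Hence every generating set of $J$ has at least $r$ elements. Elements of $J$ whose initial forms generate $G=G(J)$ also generate $J$, as one sees by cancelling initial forms repeatedly. It therefore suffices to count homogeneous generators of $G$.

Choose linear coordinates $t=(t',t'')$, with $t'\in\mathbb R^c$ and $L(J)=\{t'=0\}$. Let $P_k'$ be the subalgebra generated by $t'$, and put $G'=G\cap P_k'$. Consider a nonzero element $q=\sum_\beta q_\beta(t')(t'')^\beta$ of $G$. If $|\beta|$ is maximal with $q_\beta\ne0$, then $\beta!\,q_\beta=\partial_{t''}^\beta q\in G'$. Subtracting $q_\beta(t'')^\beta$ and repeating, we find that $G'$ generates $G$. Since $0\ne G\subset\mathfrak m$, it follows that $c\ge1$.

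The graded ideal $G'$ has $\dim G'/\mathfrak m'G'$ homogeneous generators, where $\mathfrak m'=\mathfrak m\cap P_k'$. As in [16],
$$\dim G'/\mathfrak m'G'\le\dim G'/t_1G'=\dim\{q\in G':t_1q=0\}.$$
The last space consists of forms of degree $k$ in $c$ variables, so its dimension is at most $\binom{k+c-1}{k}$. $\square$

The next lemma ties $L(J)$ to the geometry of the binding set.

**Lemma 3.2** *Let $F\subset I$. Suppose that $T_a\in P_k^r$ and $y(a+t)=T_a(t)+o(|t|^k)$ as $t\to0$ in $\mathbb R^d$, uniformly for $a\in F$. Let $J_a$ be the ideal generated by the components of $T_a$, and suppose that $\dim(J_a\cap\mathfrak m^i)$ is constant on $F$ for each $0\le i\le k$. If $a\in F$ and $b_n=a+\rho_nv_n\in F$, with $0<\rho_n\to0$ and $v_n\to v$, then $v\in L(J_a)$.*

**Proof:** Comparing the expansions at $a$ and $b_n$ gives
$$T_{b_n}(\rho_nt)-T_a(\rho_n(v_n+t))=o(\rho_n^k)\qquad(|t|\le1).$$
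Hence $T_{b_n}\to T_a$. The space $J_b$ is the range of the map $p\mapsto p\cdot T_b$, whose rank is constant, so $J_{b_n}\to J_a$. Any limit of the spaces $J_{b_n}\cap\mathfrak m^i$ lies in $J_a\cap\mathfrak m^i$ and has the same dimension. Thus $J_{b_n}\cap\mathfrak m^i\to J_a\cap\mathfrak m^i$.

Let $\{e_l\}$ be an adapted basis of $J_a$, and let $i_l$ be the degree of the initial form of $e_l$. Choose $e_{l,n}\in J_{b_n}\cap\mathfrak m^{i_l}$ converging to $e_l$. For large $n$ these form a basis of $J_{b_n}$, and $\rho_n^{-i_l}e_{l,n}(\rho_nt)$ converges to the initial form of $e_l$. Therefore
$$\{e(\rho_n\,\cdot):e\in J_{b_n}\}\longrightarrow G(J_a).\tag{9}$$

Now let $q$, of degree $i\le k$, be the initial form of $p\cdot T_a\in J_a$. The function $w(\alpha)=p(\alpha-a)\cdot y(\alpha)$ satisfies $w(a+t)=q(t)+o(|t|^i)$. Its $k$-jet $R_n$ at $b_n$ lies in $J_{b_n}$, and the remainder is $o(|t|^k)$ uniformly in $n$. For each $t$, it follows that
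$$\rho_n^{-i}R_n(\rho_nt)=\rho_n^{-i}w\big(a+\rho_n(v_n+t)\big)+o(1)\longrightarrow q(v+t).$$
By (9), $q(v+\cdot)\in G(J_a)$. Since $G(J_a)$ is graded, it contains the part of degree $i-1$, which is $\partial_vq$. $\square$

**Proposition 3.1** *Let $y\in H^r$ and $k\ge1$. If $A_k(y)$ is not $k$-polar, then $r\le\binom{k+c-1}{k}$ for some $1\le c\le d$ with $k+c/2<s$.*

**Proof:** Take $\mu$ and a Borel set $F\subset A_k(y)$ of positive measure on which $W_k<\infty$. Then $k<s$. By (5) and Egorov's theorem, we may shrink $F$ to a compact set of positive measure on which $B_y$ is bounded, $U_j\to0$ uniformly, and the numbers $\dim(J_a\cap\mathfrak m^i)$ are constant. By (6), Lemma 3.2 applies.

Let $c$ be the least positive integer with $r\le\binom{k+c-1}{k}$. Lemma 3.1 shows that $c\le d$ and that $\dim L(J_a)\le d-c$ for every $a\in F$. For each $a$, some projection $\pi$ onto $d-c$ of the coordinates is therefore injective on $L(J_a)$. There is then an integer $n$ such that
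$$|b-a|\le n\,|\pi(b-a)|\qquad\text{for all }b\in F\text{ with }|b-a|<1/n.\tag{10}$$
Otherwise Lemma 3.2 would produce a unit vector in $L(J_a)\cap\ker\pi$.

For fixed $\pi$ and $n$, the points $a\in F$ satisfying (10) form a closed set. One of these countably many sets has positive measure. Take a Borel piece of it with positive measure and diameter less than $1/n$. On this piece $\pi$ has a Lipschitz inverse, so the piece meets $O(2^{j(d-c)})$ cubes of $\mathcal D_j$. Lemma 2.2 gives $k+c/2<s$. $\square$

**Theorem 3.1** *Let $I\subset\mathbb R^d$ be a cube, let $s>d/2$, and let $f,g,h$ be of class $C^2$ as in Section 2.*

(i) *If $r>N(d,s)$, then at every regular second-order point $(x,y)$ of $(\mathrm V_r)$ the multiplier $u$ is a finite nonnegative measure concentrated on the binding constraints. If also $f$ is convex, each $g_\alpha$ is concave and $h$ is affine, then $x$ is a global solution of (NLP).*

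(ii) *If $1\le r\le N(d,s)$, then for some $x_0\in H$ the formulation of (2) with $r$ squares has a regular second-order point $(x,y)$, with $y$ polynomial, such that $x$ does not solve (2).*

**Proof:** If $r>N(d,s)$, Proposition 3.1 shows that every $y\in H^r$ satisfies (P). By Proposition 2.1 and Lemma 2.1, $u$ has the correct sign. In the convex case $\ell(\cdot,u,\lambda)$ is convex and stationary at $x$, so every feasible $\tilde x$ satisfies
$$f(\tilde x)\ge\ell(\tilde x,u,\lambda)\ge\ell(x,u,\lambda)=f(x).$$

For (ii), choose $k,c$ attaining $N(d,s)$ and an interior point $a$ of $I$. Let $y_1,\dots,y_r$ be distinct monomials of degree $k$ in $\alpha_1-a_1,\dots,\alpha_c-a_c$. Let $F$ be the slice of $I$ on which these $c$ differences vanish. On $F$ the jet $T$ of $y$ consists of distinct monomials of degree $k$, and $p\cdot T=p(0)\cdot T$ in $P_k$. Hence $F\subset A_k(y)$.

Let $\mu$ be normalized Lebesgue measure on $F$, or a point mass if $c=d$. Then $W_k\le C\sum_j2^{j(2k+c-2s)}<\infty$, so (P) fails. Proposition 2.1 and Lemma 2.1 complete the proof. $\square$

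## 4 Discussion of Hypotheses

We begin with regularity. If $I$ is replaced by a finite set and $E$ is finite-dimensional, it is precisely linear independence of the gradients of the binding constraints. It always holds when $g(x)=x$ and there are no equality constraints. It also survives the addition of $\int_Ix=1$, since $z-\zeta x=w$ and $\int_Iz=t$ are solved by the constant $\zeta=t-\int_Iw$ and $z=w+\zeta x$.

Taking $\eta=\zeta y/2$ shows that the constraints of $(\mathrm V_r)$ have surjective derivative at a regular point. At a local minimizer subject to such constraints, the Lagrangian is stationary for some multiplier, and its Hessian is nonnegative on the kernel of that derivative [5]. Theorem 3.1(i) therefore covers all regular local solutions of $(\mathrm V_r)$.

Regularity cannot be omitted. Take $d=s=r=2$, so that $r>N(d,s)=1$. Let $I=[-1,1]^2$, $X=\mathbb R$, $f(x)=-x$ and $g_\alpha(x)=|\alpha|^2+x$. At $x=0$ and $y(\alpha)=\alpha$, the functional $u(w)=-w(0)$ satisfies (a) and (b). It also satisfies (c), because $z=2\alpha\cdot\eta(\alpha)$ forces $z=0$ and $\eta(0)=0$.

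Next consider the size of the threshold.

**Corollary 4.1** *For $s>d/2$, let $r^*=N(d,s)+1$.*

(i) *We have $r^*=1$ if and only if $s\le3/2$.*

(ii) *For $s>3/2$, we have $r^*=2$ if $d=1$ and $r^*=\lceil s\rceil$ if $d=2$.*

(iii) *For $d\ge3$ and every $s>d/2$, we have $r^*>2(F_d-1)/(d-1)$, where $F_d$ is the $d$th Fibonacci number.*

**Proof:** Parts (i) and (ii) are read from the definition of $N$. For (iii), the pairs $(k,c)=(k,d-2k)$ with $1\le k\le(d-1)/2$ are admissible. The corresponding coefficients $\binom{d-k-1}{k}$ sum to $F_d-1$. $\square$

**Remark:** The worst binding set need not be a point. For $d=s=4$, the choice $c=4$ allows only four independent slacks, whereas a line segment ($c=3$, $k=2$) allows six.

Two limitations should be noted. First, we do not assert that $(\mathrm V_r)$ has a solution whenever (NLP) does. For instance, $\alpha$ is not a finite sum of squares in $H^1[0,1]$, because $y(0)=0$ implies $|y(\alpha)|^2\le\alpha\int_0^\alpha|y'|^2=o(\alpha)$. The present theory thus complements the Farkas lemma approach and does not replace it. Second, the threshold is exact for second-order points. We have not determined in general whether fewer squares would exclude false local minimizers.

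## 5 An Example

We conclude with a familiar problem in which one square fails even for local minimizers. Consider fitting a nonnegative smoothing spline to the data $(-1,4),(0,0),(1,4)$. That is, minimize
$$f(x)=\int_{-1}^1x''(\alpha)^2\,d\alpha+3\big[(x(-1)-4)^2+x(0)^2+(x(1)-4)^2\big]$$
over $x\in H^2[-1,1]$, subject to $x\ge0$. The quadratic part of $f$ is the positive definite form
$$q(z)=\int_{-1}^1z''(\alpha)^2\,d\alpha+3\big[z(-1)^2+z(0)^2+z(1)^2\big].$$

Let $y(\alpha)=\alpha\sqrt{3-|\alpha|}$, which lies in $H^2$, and let $\bar x=y^2=3\alpha^2-|\alpha|^3$. Since $\int\bar x''z''=6[z(1)+z(-1)-2z(0)]$, we find that
$$f(\bar x+z)=48-24z(0)+q(z).$$
The same identity shows that $f'$ vanishes at $x^*=2+\bar x/2$. This positive function is the unique solution, and $f(x^*)=24$.

Nevertheless $y$ is a local minimizer of $y\mapsto f(y^2)$. Taylor's formula gives
$$2z'(0)=z(1)-z(-1)-\int_{-1}^1\operatorname{sign}(\alpha)(1-|\alpha|)\,z''(\alpha)\,d\alpha,$$
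so $q(z)\ge3z'(0)^2$ by the Cauchy-Schwarz inequality. For $z=(y+\eta)^2-y^2$ we have $z(0)=\eta(0)^2$ and $z'(0)=2\eta(0)(\sqrt3+\eta'(0))$. Therefore
$$f((y+\eta)^2)-f(y^2)\ge12\,\eta(0)^2\big[(\sqrt3+\eta'(0))^2-2\big],$$
which is nonnegative whenever $\|\eta\|$ is small.

One square thus produces a local minimum with twice the optimal value. By Theorem 3.1, every local minimizer of $f(y_1^2+y_2^2)$ satisfies $y_1^2+y_2^2=x^*$. In contrast, the kernel problem (WL) of [14] is convex, regular, and posed in $H^1$ of an interval. There every second-order point of the formulation with a single square already gives the optimal kernel.

## References

[1] D. R. Adams and L. I. Hedberg. *Function Spaces and Potential Theory*. Springer, Berlin, 1996.

[2] H. Bahouri, J.-Y. Chemin, and R. Danchin. *Fourier Analysis and Nonlinear Partial Differential Equations*. Springer, Heidelberg, 2011.

[3] B. M. Bennett. On the characteristic functions of a local ring. *Annals of Mathematics*, 91:25–87, 1970.

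[4] G. Blekherman, R. Sinn, M. Velasco, and S. Zhang. Spurious local minima in nonconvex sum-of-squares optimization. arXiv:2411.02208.

[5] J. F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems*. Springer, New York, 2000.

[6] L. Ding and S. J. Wright. On squared-variable formulations. arXiv:2310.01784.

[7] L. I. Hedberg. Spectral synthesis in Sobolev spaces, and uniqueness of solutions of the Dirichlet problem. *Acta Mathematica*, 147:237–264, 1981.

[8] L. I. Hedberg and T. H. Wolff. Thin sets in nonlinear potential theory. *Annales de l'Institut Fourier*, 33(4):161–187, 1983.

[9] H. Hironaka. Resolution of singularities of an algebraic variety over a field of characteristic zero, I, II. *Annals of Mathematics*, 79:109–203, 205–326, 1964.

[10] L. G. Khanin. Spectral synthesis of ideals in algebras of functions having generalized derivatives. *Russian Mathematical Surveys*, 39(2):167–168, 1984.

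[11] B. Legat, C. Yuan, and P. A. Parrilo. Low-rank univariate sum of squares has no spurious local minima. *SIAM Journal on Optimization*, 33:2041–2061, 2023.

[12] E. Levin, J. Kileel, and N. Boumal. The effect of smooth parametrizations on nonconvex optimization landscapes. arXiv:2207.03512.

[13] B. F. Lourenço, E. H. Fukuda, and M. Fukushima. Optimality conditions for nonlinear semidefinite programming via squared slack variables. arXiv:1512.05507.

[14] R. A. Tapia and M. W. Trosset. *Extending the Farkas Lemma Approach to Necessity Conditions to Infinite Programming*. Technical report, Rice University, 1993.

[15] F. A. Valentine. The problem of Lagrange with differential inequalities as added side conditions. In *Contributions to the Calculus of Variations, 1933–1937*, pages 403–447, University of Chicago Press, Chicago, 1937.

[16] J. Watanabe. The Dilworth number of Artinian rings and finite posets with rank function. *Advanced Studies in Pure Mathematics*, 11:303–312, 1987.

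[17] H. Whitney. On ideals of differentiable functions. *American Journal of Mathematics*, 70:635–658, 1948.
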